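# How Much Information Can Calibration Integrate in Randomized Experiments? The $n/\log n$ Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration adjusts a randomized experiment by finding the weights closest to one, as measured by a convex discrepancy, that balance $d$ auxiliary predictors. Its theory under covariate-adaptive randomization requires $d=o(\sqrt n)$. We determine how large $d$ can be when the discrepancy is chosen as well as possible. We construct one discrepancy, analytic near one and free of the data distribution, whose dimension-induced bias is exponentially small in $n/d$. With it, the unmodified calibration estimator attains the oracle variance for up to $cn/\log n$ sub-Gaussian predictors, with no outcome model and no bias correction. This order cannot be improved. Every fixed discrepancy with positive curvature at one loses root-$n$ consistency at $Cn/\log n$ predictors. Letting the discrepancy be an arbitrary convex function, chosen with knowledge of $n$, $d$ and the law of the predictors, gains at most a factor $(\log\log n)^2$.

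## 1 Introduction

A randomized experiment may come with hundreds of outcome predictors, including baseline measurements, machine learning scores and models fitted to earlier studies. Calibration (Deville and Särndal, 1992) uses them all through one set of weights. The weights minimize a discrepancy $\sum_iD(w_i)$ subject to exact balance. They do not involve the outcome, and a suitable $D$ keeps them positive.

Ma, Wu and Zhang (2026) developed this approach for covariate-adaptive randomization (CAR). They showed that an additional predictor never raises the asymptotic variance, which leads one to ask how many predictors can be added. For quadratic $D$ they allow $d$ predictors and $K$ strata when $Kd=o(\sqrt n)$, and they leave faster growth open. For fixed $d$ they also show that the bias of order $1/n$ depends on $D$ and vanishes for empirical likelihood, as Newey and Smith (2004) and Tan (2014) had found for independent samples. Taken together, these results suggest that the number of usable predictors is a property of the discrepancy. We find the largest order that any discrepancy can achieve.

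To our knowledge, existing guarantees for calibration and generalized empirical likelihood estimators with exact constraints need $d=o(\sqrt n)$ or less in the absence of an outcome model (Donald, Imbens and Newey, 2003; Chan, Yam and Zhang, 2016; Chang, Chen and Chen, 2015). Lou et al. (2026) treat empirical likelihood under CAR in fixed dimension. Shen and Xu (2026) reach $n^{2/3}$, up to logarithms, for the likelihood ratio statistic. Outside calibration, explicit bias corrections carry regression adjustment further (Lei and Ding, 2021; Lu, Yang and Wang, 2025), and Gu, Liu and Ma (2025) allow $d=o(n)$ under CAR. Our contributions are as follows.

- **A discrepancy with exponentially small bias.** Two Gaussian identities determine a unique power series, and we prove that it converges. The resulting discrepancy $D_\star$ agrees with empirical likelihood through the cubic term and differs from it at the quartic term.
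- **Efficient inference with $cn/\log n$ predictors.** Theorem 1 holds under general CAR schemes and allows the number of strata to grow. The coordinates of the predictor vector may be dependent and skewed.
- **A matching limit for all of calibration.** Theorem 2 shows that $n/\log n$ is the best order for a fixed discrepancy. Up to $(\log\log n)^2$, the limit also holds for nonsmooth and sample-size-dependent discrepancies. In particular, no choice of $D$ covers the whole range $d=o(n)$ available to debiased regression.

The proof of Theorem 1 builds on the leave-one-out method for M-estimators (El Karoui et al., 2013; Lei, Bickel and El Karoui, 2018; Louart, 2026) and on a covariance decomposition in the style of Chatterjee (2008). Our problem requires the mean weight to within $o(n^{-1/2})$, with no logarithmic loss. The proof of Theorem 2 locates the optimizer by Gaussian comparison, a strategy taken from Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). It then continues the bias analytically in the leverage.

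Section 2 defines the estimator and $D_\star$. Sections 3 and 4 state the two theorems, and the appendices contain the proofs.

*Notation.* $|x|$ is the Euclidean norm and $\|X\|_p$ is the $L^p$ norm. For matrices, $\|M\|$, $\|M\|_F$ and $\|M\|_{\rm tr}$ are the operator, Frobenius and trace norms. $N$ is a standard normal variable with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. The coefficient of $t^j$ in $f$ is $[t^j]f$. Positive constants $c,C$ may change from line to line.

## 2 The calibration framework

### 2.1 Preliminaries

Unit $i$ has potential outcomes $Y_i(1),Y_i(0)$, covariates $X_i$, stratum $B_i\in\{1,\dots,K\}$ and assignment $A_i\in\{0,1\}$. We observe $Y_i=Y_i(A_i)$ and estimate $\tau=E[Y(1)-Y(0)]$. The predictors form an information proxy $\xi(X_i)\in\mathbb R^d$.

Stratum $[k]=\{i:B_i=k\}$ has size $n_{[k]}=np_{n[k]}$, treated fraction $\pi_{n[k]}$, arm means $\bar Y_{a[k]}$ and proxy mean $\bar\xi_{[k]}$. For $i\in[k]$, put
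$$
\chi_i=\frac{A_i-\pi_{n[k]}}{\pi_{n[k]}(1-\pi_{n[k]})},\qquad r_i=\chi_i(Y_i-\bar Y_{A_i[k]}),\qquad \Xi_i=\chi_i\{\xi(X_i)-\bar\xi_{[k]}\}.
$$
The estimator of Ma, Wu and Zhang (2026) is
$$
\hat\tau_{\rm cal}=\hat\tau_{\rm sdim}+\frac1n\sum_{i=1}^n\hat w_ir_i,\qquad \hat\tau_{\rm sdim}=\sum_kp_{n[k]}(\bar Y_{1[k]}-\bar Y_{0[k]}),\tag{2.1}
$$
where $\hat w$ solves
$$
\min_w\sum_iD(w_i)\quad\text{subject to}\quad\sum_{i\in[k]}w_i\Xi_i=0,\quad k=1,\dots,K.\tag{2.2}
$$
A *discrepancy* is any lower semicontinuous convex function $D:\mathbb R\to[0,\infty]$ that vanishes only at $1$. A solution of (2.2) must have a finite objective. If there is none, we set $\hat w_i=1$.

### 2.2 Construction of the discrepancy

For smooth $D$, the weights have the form $\psi(\lambda^\top\Xi_i)$ with link $\psi=(D')^{-1}$. For $g\ge0$, let $W(g,u)$ be the solution of
$$
W=\psi(u-gW).\tag{2.3}
$$
Appendix A shows that the weight of a unit is close to $W(g,u)$. Here $g$ is its leverage, of order $d/n$, and $u$ is an approximately normal score determined by the other units. This motivates the two functions
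$$
\beta_1(g)=E\,W(g,\sqrt gN)-1,\qquad \beta_2(g)=E\,[W^2-\partial_uW](g,\sqrt gN).
$$
If $\beta_2$ vanishes, the variance of $u$ matches $g$. The bias of the weight is then $\beta_1(g)$.

Define $\psi_\star(t)=\sum_{j\ge0}\psi_jt^j$ by $\psi_0=1$ and, with $s=\lceil j/2\rceil$,
$$
\psi_j=\sum_{k=1}^{s}\frac{(-1)^{k+1}}{(k+1)!}\Bigg\{\prod_{l=0}^{k-1}\frac{2(s-l)}{j-l}\Bigg\}[t^{j-k}]\,\psi_\star^{k+1},\qquad j\ge1.\tag{2.4}
$$
The right side involves only $\psi_0,\dots,\psi_{j-1}$, and it gives
$$
\psi_\star(t)=1+t+t^2+\tfrac43t^3+\tfrac53t^4+\tfrac73t^5+\cdots.
$$

**Lemma 1.** *The series $\psi_\star$ is the only formal power series with constant term $1$ for which the expansions of $\beta_1$ and $\beta_2$ in $g$ vanish. Its radius of convergence is positive. If a smooth increasing link $\psi$ is bounded, has bounded derivatives, and equals $\psi_\star$ near zero, then*
$$
|\beta_1(g)|+|\beta_2(g)|\le Ce^{-c/g}\qquad(g>0).
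$$

Fix one such link with $\psi'>0$ and range $(1/2,2)$. Let $D_\star(v)=\int_1^v\psi^{-1}$ on $[1/2,2]$, and let $D_\star=\infty$ elsewhere. Then
$$
D_\star(1+x)=\frac{x^2}2-\frac{x^3}3+\frac{x^4}6+O(x^6).
$$
The equation $\psi_2=1$ is the known condition for zero second-order bias. Empirical likelihood satisfies it, but its link $1/(1-t)$ has $\psi_3=1$.

## 3 Asymptotic properties

The distribution of the data, $K$ and $d$ may change with $n$. The constants $L$ and $q>2$ below are fixed.

**Assumption 1.** The vectors $(Y_i(1),Y_i(0),X_i,B_i)$ are i.i.d. For all $a$ and $k$, $E[|Y(a)|^q\mid B=k]\le L$ and $p_{[k]}=P(B=k)\ge1/(LK)$.

**Assumption 2.** Given $(B_i)_{i\le n}$, the assignments are independent of the potential outcomes and covariates. Also $\max_k|\pi_{n[k]}-\pi_{[k]}|\to0$ in probability, where $1/L\le\pi_{[k]}\le1-1/L$.

**Assumption 3.** The function $\xi$ is nonrandom. With $\tilde\xi=\xi(X)-E[\xi(X)\mid B]$, for all $k$ and $x\in\mathbb R^d$,
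$$
E[e^{x^\top\tilde\xi}\mid B=k]\le\exp\{L\operatorname{Var}(x^\top\tilde\xi\mid B=k)\}.
$$

Assumption 2 is the usual condition for CAR. Assumption 3 is affine invariant and allows singular covariance matrices. Proxies trained on independent data are covered by conditioning on those data. The assumption does exclude strongly localized proxies, such as indicators of many small cells.

Let $\tau_{[k]}$ be the average effect in stratum $k$, and define
$$
\sigma_n^2=\sum_kp_{[k]}\Bigg[(\tau_{[k]}-\tau)^2+\min_\theta\Bigg\{\frac{\operatorname{Var}(Y(1)-\theta^\top\xi\mid B=k)}{\pi_{[k]}}+\frac{\operatorname{Var}(Y(0)-\theta^\top\xi\mid B=k)}{1-\pi_{[k]}}\Bigg\}\Bigg],
$$
$$
\hat\sigma_n^2=\sum_kp_{n[k]}(\bar Y_{1[k]}-\bar Y_{0[k]}-\hat\tau_{\rm sdim})^2+\frac1n\sum_k\min_\theta\sum_{i\in[k]}(r_i-\theta^\top\Xi_i)^2 .
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\liminf\sigma_n>0$, and $D=D_\star$. There is $c>0$, depending only on $L$, $q$ and $D_\star$, such that if*
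$$
Kd\le\frac{cn}{\log n}\qquad\text{and}\qquad K^2d=o(n),
$$
*then (2.2) has a unique solution with probability tending to one, and*
$$
\frac{\sqrt n(\hat\tau_{\rm cal}-\tau)}{\sigma_n}\xrightarrow{d}N(0,1),\qquad\hat\sigma_n^2-\sigma_n^2\xrightarrow{p}0 .
$$

The variance $\sigma_n^2$ is the one obtained by Ma, Wu and Zhang (2026). It is the variance of an oracle that knows the best linear combination of the proxies. Their no-harm guarantee and their condition for semiparametric efficiency therefore carry over.

For fixed $K$, the admissible dimension rises from $o(\sqrt n)$ to $cn/\log n$ through the choice of $D$ alone. The weights still balance the proxies exactly, and they lie in $[1/2,2]$.

## 4 General discrepancy measures

One might hope to remove the logarithm with another discrepancy, perhaps one tuned to the sample size. A simple experiment rules this out.

Fix $0<\alpha<1/2$ and put $J=\lfloor n^{\alpha/10}\rfloor$. Let $n$ be even, let $K=1$, and assign exactly half of the units to treatment at random. Take
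$$
X=(S,G),\qquad\xi(X)=SG,\tag{4.1}
$$
where $G\sim N(0,I_d)$ is independent of $S>0$, and $S^2$ is uniform on $\{1+l/J:0\le l<J\}$. Assumptions 2 and 3 hold with an absolute constant $L$.

**Theorem 2.** *Consider (4.1) with $d=o(n)$, and suppose that one of the following holds.*

*(a) $D$ is a fixed discrepancy, twice continuously differentiable near $1$ with $D''(1)>0$, and $d\ge Cn/\log n$. Here $C$ is a sufficiently large constant depending on $D$ and $\alpha$.*

*(b) $D=D_n$ is an arbitrary sequence of discrepancies, and $d\ge Cn(\log\log n)^2/\log n$. Here $C$ is a sufficiently large constant depending only on $\alpha$.*

*Then there are binary potential outcomes $Y(a)=\zeta_{a,n}(S)\in\{-1,1\}$ for which*
$$
\liminf_{n\to\infty}P\big\{\text{(2.2) has no solution, or }|\hat\tau_{\rm cal}-\tau|>n^{-\alpha}\big\}\ge\tfrac18 .
$$

Since $\alpha$ can be arbitrarily small, the failure is severe. If $d\log n/n\to\infty$, no fixed discrepancy as in (a) guarantees any polynomial rate of convergence. The unadjusted estimator is root-$n$ consistent in the same experiment.

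Part (a) applies to $D_\star$ and to empirical likelihood, entropy, quadratic, logit and truncated calibration. With Theorem 1, it identifies $n/\log n$ as the exact order for a fixed discrepancy and a fixed number of strata. Part (b) also covers kinks and shrinking bounds on the weights. We do not know whether its factor $(\log\log n)^2$ is necessary, and we have not optimized the constants in either theorem.

## Appendix A: Some useful lemmas

### A.1 Proof of Lemma 1

**The recursion.** Lagrange's reversion formula for $t=u-g\psi(t)$ gives
$$
W=\sum_{k\ge0}\frac{(-g)^k}{(k+1)!}\partial_u^k\psi^{k+1},\qquad W^2=2\sum_{k\ge0}\frac{(-g)^k}{k!(k+2)}\partial_u^k\psi^{k+2}.
$$
Put
$$
M=\int_0^u\psi+\sum_{k\ge1}\frac{(-g)^k}{(k+1)!}\partial_u^{k-1}\psi^{k+1}.
$$
Then $\partial_uM=W$ and $\partial_gM=-W^2/2$, so $\frac d{dg}EM(g,\sqrt gN)=-\beta_2(g)/2$.

For $s\ge1$, the coefficients of $g^s$ in $EM$ and $EW$ are the values at $j=2s-1$ and $j=2s$, respectively, of
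$$
\sum_{k=0}^s\frac{(-1)^k(j-k)!}{(k+1)!\,2^{s-k}(s-k)!}\,[t^{j-k}]\psi^{k+1}.
$$
Setting all of these to zero is exactly (2.4).

**Convergence.** In the product in (2.4), the first factor is at most $2$ and the others are at most $1$. By induction, $|\psi_j|\le[t^j]\mathcal A$, where
$$
\mathcal A=1+2\sum_{k\ge1}\frac{t^k\mathcal A^{k+1}}{(k+1)!}.
$$
The implicit function theorem shows that $\mathcal A$ is analytic at zero.

**The exponential bound.** Let $f$ be $W-1$ or $W^2-\partial_uW$. It is bounded on $\{g\ge0\}$ and analytic at $(0,0)$. Write its expansion as $f(\sigma^2,\sigma N)=\sum_j\sigma^jP_j(N)$. Cauchy's estimates give $|P_j(N)|\le C^{j+1}(1+|N|)^j$. Also $EP_j(N)=0$, by symmetry for odd $j$ and by the recursion for even $j$.

For every integer $k\ge1$ and every real $N$,
$$
\Big|f(\sigma^2,\sigma N)-\sum_{j<k}\sigma^jP_j(N)\Big|\le C\{C\sigma(1+|N|)\}^k .
$$
This follows from the convergent series when $\sigma(1+|N|)$ is small, and from boundedness of $f$ otherwise. Hence $|Ef|\le C(C\sigma\sqrt k)^k$. For small $\sigma$, take $k=\lfloor(eC\sigma)^{-2}\rfloor$. For larger $\sigma$, boundedness suffices. ∎

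### A.2 Calibration in one stratum

Throughout this subsection $\psi$ is the link of $D_\star$. There are $m$ independent units. Their data include i.i.d. centered, isotropic, sub-Gaussian vectors $\xi_i\in\mathbb R^d$. The numbers $a_i$ satisfy $c\le|a_i|\le C$, $\sum a_i=0$ and $\sum a_i^2=m$. Put
$$
Z_i=a_i\xi_i,\qquad\kappa=d/m,\qquad\varepsilon=\sqrt d/m,
$$
and assume $\kappa\le c/\log m$ with $c$ sufficiently small.

Write $X=\mathcal O(r)$ if $\|X\|_p\le C_pr$ for every $p<\infty$, uniformly in any indices. This relation respects products and averages. A quantity is *free of $j$* if it is computed from variables independent of unit $j$. Conditioning gives
$$
|MZ_j|=\mathcal O(1)\quad\text{if $M$ is free of $j$ and }\|M\|_F\le1.\tag{A.1}
$$
Let $F$ be a function of independent variables, and let $F^{(j)}$ not involve the $j$th of them. Burkholder's inequality gives the Efron–Stein bound
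$$
\|F-EF\|_p\le C_p\Big(\sum_j\|F-F^{(j)}\|_p^2\Big)^{1/2},\qquad p\ge2.\tag{A.2}
$$

For any sample that omits at most three units, let $\lambda$ solve $\sum_i\psi(\lambda^\top Z_i)Z_i=0$, and put
$$
t_i=\lambda^\top Z_i,\qquad w_i=\psi(t_i),\qquad H=\sum_i\psi'(t_i)Z_iZ_i^\top,\qquad G=H^{-1}.
$$
A superscript $(j)$ means that unit $j$ is also removed.

**A regularity event.** Take small constants $\eta,r'>0$. Let $\mathcal E$ be the event that $|\sum\xi_i|+|\sum Z_i|\le r'm$ and
$$
\tfrac m2I\preceq\sum_{i\in\mathcal I}\xi_i\xi_i^\top\preceq2mI\quad\text{whenever }|\mathcal I|\ge(1-\eta)m .
$$
Sub-Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1) and a union bound over $\mathcal I$ give $P(\mathcal E^c)\le Ce^{-cm}$.

On $\mathcal E$, if $|\ell|\le r$ with $r$ small, then $\psi'(\ell^\top Z_i)\ge1/2$ for all but $\eta m/2$ indices. Thus $\sum\psi'(\ell^\top Z_i)Z_iZ_i^\top\succeq c_0mI$ on this ball. Choose $r'$ small relative to $r$. The root then exists, satisfies $|\lambda|\le r/2$, and obeys
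$$
|\ell-\lambda|\le\frac Cm\Big|\sum_i\psi(\ell^\top Z_i)Z_i\Big|,\qquad|\ell|\le r.\tag{A.3}
$$
The same holds with $\hat Z_i=a_i(\xi_i-\bar\xi)$ in place of $Z_i$.

If a sample has no root with $|\lambda|\le1$ and $H\succeq c_0mI$, set $\lambda=0$ and $G=I/m$. Then $|\lambda|\le1$ and $\|G\|\le C/m$ always. By Hölder's inequality, $\mathcal E^c$ contributes an exponentially small amount to every moment below. We therefore use identities and inequalities valid on $\mathcal E$ without further comment. We often use
$$
\Big|\sum_i\rho_iZ_i\Big|\le C\sqrt m\Big(\sum_i\rho_i^2\Big)^{1/2},\qquad\sum_i(x^\top Z_i)^2\le Cm|x|^2 .
$$

**Lemma 2.** *Let $j$ belong to a sample that omits at most two units. Put $\delta_j=\lambda-\lambda^{(j)}$, $u_j=Z_j^\top\lambda^{(j)}$ and $\tilde w_j=W(Z_j^\top G^{(j)}Z_j,u_j)$.*

*(i) $|\lambda|$ and $t_j$ are $\mathcal O(\sqrt\kappa)$. Moreover $|\delta_j+\tilde w_jG^{(j)}Z_j|=\mathcal O(\varepsilon^2)$ and $w_j-\tilde w_j=\mathcal O(\varepsilon)$.*

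*(ii) If $M$ is free of $j$ and $\|M\|_F\le1$, then $|M\delta_j|=\mathcal O(1/m)$. In particular, $|\delta_j|$ and $Z_i^\top\delta_j$ for $i\neq j$ are $\mathcal O(\varepsilon)$.*

*(iii) If $x$ is bounded and free of $j$, then $|(G-G^{(j)})x|=\mathcal O(m^{-3/2})$ and $Z_j^\top Gx=\mathcal O(1/m)$.*

*(iv) Suppose the sample omits at most one unit and $x$ is a nonrandom unit vector. Let $v$ be bounded and free of $j$. Suppose that for each other unit $i$ of the sample there is a bounded $v^{(i)}$, free of $i$, with $|v-v^{(i)}|=\mathcal O(m^{-1/2})$. Then $v^\top(G-G^{(j)})x=\mathcal O(m^{-2})$.*

*Proof.* (i) Taking $\ell=0$ in (A.3) bounds $|\lambda|$ and $|\lambda^{(j)}|$. By (A.1), $u_j=\mathcal O(\sqrt\kappa)$.

Let $\tilde\delta=-\tilde w_jG^{(j)}Z_j$. By (2.3), $\psi(u_j+Z_j^\top\tilde\delta)=\tilde w_j$. Expand the estimating function at $\ell=\lambda^{(j)}+\tilde\delta$. The term $H^{(j)}\tilde\delta$ cancels $\tilde w_jZ_j$. What remains is $\sum_{i\ne j}\rho_iZ_i$, where $|\rho_i|\le C(Z_i^\top\tilde\delta)^2=\mathcal O(\varepsilon^2)$ by (A.1). Now (A.3) gives $|\delta_j-\tilde\delta|=\mathcal O(\varepsilon^2)$. The bounds on $w_j-\tilde w_j$ and $t_j$ follow from $|Z_j|=\mathcal O(\sqrt d)$.

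(ii) This follows from (i) and (A.1), because $\varepsilon^2\le1/m$.

(iii) We have $G^{(j)}-G=G(H-H^{(j)})G^{(j)}$, where
$$
H-H^{(j)}=\psi'(t_j)Z_jZ_j^\top+\sum_{i\ne j}\{\psi'(t_i)-\psi'(t_i^{(j)})\}Z_iZ_i^\top .
$$
Put $s_i=Z_i^\top G^{(j)}x$, so that $s_j=\mathcal O(1/m)$. The matrix $M$ with rows $s_iZ_i^\top$, $i\ne j$, is free of $j$. It has $\|M\|_F\le C$, because $\sum s_i^2\le C/m$ and $|Z_i|^2\le Cm$. Hence
$$
|(G-G^{(j)})x|\le\frac Cm\big\{|Z_j||s_j|+\sqrt m\,|M\delta_j|\big\}=\mathcal O(m^{-3/2}).
$$
Consequently $Z_j^\top Gx=s_j+\mathcal O(\sqrt d\,m^{-3/2})=\mathcal O(1/m)$.

(iv) Now put $s_i=Z_i^\top G^{(j)}v$, $y_i=Z_i^\top Gx$ and $y_i'=Z_i^\top G^{(j)}x$. All are $\mathcal O(1/m)$ by (A.1) and (iii); for $s_i$ with $i\neq j$, first replace $v$ by $v^{(i)}$. We have
$$
v^\top(G^{(j)}-G)x=\psi'(t_j)s_jy_j+\sum_{i\ne j}s_iy_i\{\psi'(t_i)-\psi'(t_i^{(j)})\}.
$$
The first term is $\mathcal O(m^{-2})$. Replacing $y_i$ by $y_i'$ in the sum costs at most
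$$
C\Big\{\sum s_i^2(Z_i^\top\delta_j)^2\Big\}^{1/2}\Big\{\sum(y_i-y_i')^2\Big\}^{1/2}=\mathcal O(m^{-1})\,\mathcal O(m^{-1}),
$$
as in (iii). Linearizing $\psi'$ then costs $\mathcal O(\varepsilon^2/m)$. The remaining term is the inner product of $\delta_j$ with $\sum_{i\neq j} s_iy_i'\psi''(t_i^{(j)})Z_i$. This vector is free of $j$ and has norm $\mathcal O(1/m)$, so (ii) finishes the proof. ∎

From now on, $\lambda$ and $G$ refer to the full sample. Put
$$
\Gamma=EG,\qquad\mu=E\lambda,\qquad V=\operatorname{Cov}(\lambda),\qquad g(z)=z^\top\Gamma z .
$$
Lemma 2(iv) and (A.2) give $x^\top(G^{(j)}-\Gamma)y=\mathcal O(m^{-3/2})$ for nonrandom unit vectors $x,y$. Conditioning on $Z_j$ and using Lemma 2(i), we obtain, for nonrandom $M$ with $\|M\|\le1$,
$$
\begin{aligned}
w_j&=W(g(Z_j),u_j)+\mathcal O(\varepsilon),\\
Z_j^\top M\lambda&=Z_j^\top M\lambda^{(j)}-w_jZ_j^\top M\Gamma Z_j+\mathcal O(\varepsilon).
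\end{aligned}\tag{A.4}
$$
Here and below we use $\partial_gW=-W\partial_uW$ and the bounds $|\partial_u^kW|\le C_k(1+g)^{C_k}$, which follow by differentiating (2.3).

Let $z$ be independent of the data, with law equal to the average of the laws of the $Z_i$. It is centered, isotropic and sub-Gaussian. Put $u=z^\top\lambda$ and $g=g(z)=\mathcal O(\kappa)$. A subscript $z$ denotes conditioning on $z$.

**Lemma 3.** *Let $M$ be nonrandom with $\|M\|\le1$. Let $f$, which may depend on $z$, have its first two derivatives bounded by $C(1+g)^C$. Then*
$$
\operatorname{Cov}_z(z^\top M\lambda,f(u))=z^\top MVz\;E_zf'(u)+\mathcal O(\varepsilon).\tag{A.5}
$$
*If the third derivative obeys the same bound, then*
$$
E_zf(u)=E_zf\big(z^\top\mu+\sqrt{z^\top Vz}\,N\big)+\mathcal O(\varepsilon).\tag{A.6}
$$

*Proof.* **A covariance decomposition.** For each $j$, let $\breve\lambda$ and $\breve G$ be computed after replacing units $j+1,\dots,m$ by independent copies. The martingale decomposition shows that the left side of (A.5) is
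$$
\sum_jE_z\operatorname{Cov}_j(z^\top M\breve\lambda,f(u)),
$$
where $\operatorname{Cov}_j$ integrates over $Z_j$ only.

Since $z$ is independent of the data, Lemma 2(i) and the concentration of $G^{(j)}$ give
$$
z^\top\delta_j=-z^\top G^{(j)}Z_j\,W(g(Z_j),Z_j^\top\lambda^{(j)})+\mathcal O(\varepsilon^2),
$$
and the leading term is $\mathcal O(\varepsilon)$. The same expansion holds for $z^\top M\breve\delta_j$. Taylor's theorem for $f$ therefore yields
$$
\operatorname{Cov}_j(z^\top M\breve\lambda,f(u))=f'(z^\top\lambda^{(j)})\,T_j+\mathcal O(\varepsilon^3),\qquad T_j=\frac{|z||M^\top z|}{m^2}\,\Theta_j(\mathcal V).
$$
Here $\mathcal V=(mG^{(j)}x,\,m\breve G^{(j)}\breve x,\,\lambda^{(j)},\,\breve\lambda^{(j)})$, the vectors $x,\breve x$ are the unit vectors along $z$ and $M^\top z$, and
$$
\Theta_j(v,\breve v,\ell,\breve\ell)=\operatorname{Cov}\big\{v^\top Z_jW(g(Z_j),\ell^\top Z_j),\ \breve v^\top Z_jW(g(Z_j),\breve\ell^\top Z_j)\big\}.
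$$

**Concentration of $T_j$.** Fix $z$. The vector $\mathcal V$ is bounded. On bounded sets, $\Theta_j$, its gradient and the operator norm of its Hessian are bounded, by sub-Gaussianity and Hölder's inequality.

Let $\mathcal V^{(k)}$ be obtained by deleting one of the at most $2m$ independent vectors on which $\mathcal V$ depends. Lemma 2(ii)–(iii) gives $|\mathcal V-\mathcal V^{(k)}|=\mathcal O(m^{-1/2})$. Thus
$$
\Theta_j(\mathcal V)-\Theta_j(\mathcal V^{(k)})=\nabla\Theta_j(\mathcal V^{(k)})^\top(\mathcal V-\mathcal V^{(k)})+\mathcal O(1/m).
$$
The gradient is free of $k$, and it changes by $\mathcal O(m^{-1/2})$ when one more vector is deleted. Apply Lemma 2(iv) to the first two blocks and Lemma 2(ii) to the last two. The linear term is then $\mathcal O(1/m)$ as well. By (A.2), $T_j=E_zT_j+\mathcal O(\varepsilon^2m^{-1/2})$.

**Conclusion.** We also have $T_j=\mathcal O(\varepsilon^2)$, $f'(z^\top\lambda^{(j)})=f'(u)+\mathcal O(\varepsilon)$ and $m\varepsilon^2=\kappa$. Summing over $j$ gives
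$$
\operatorname{Cov}_z(z^\top M\lambda,f(u))=E_zf'(u)\sum_jE_zT_j+\mathcal O(\varepsilon).
$$
The case $f(u)=u$ identifies the sum as $z^\top MVz+\mathcal O(\varepsilon)$. This proves (A.5).

For (A.6), put $v=z^\top Vz$ and $U_s(u)=z^\top\mu+\sqrt s\,(u-z^\top\mu)+\sqrt{(1-s)v}\,N$. Gaussian integration by parts gives
$$
\frac d{ds}E_zf(U_s(u))=\tfrac12\{\operatorname{Cov}_z(u,f_s(u))-vE_zf_s'(u)\},\qquad f_s(u)=s^{-1/2}E_Nf'(U_s(u)).
$$
The first two derivatives of $f_s$ are bounded uniformly in $s$. Apply (A.5) and integrate over $0<s<1$. ∎

**Lemma 4.** *Let $b(z)=E_zW(g,u)-1$. Then $\|b(z)\|_2\le C\varepsilon$. If $e_j$ is a function of unit $j$ with $\|e_j\|_2\le C$, then*
$$
E[(w_j-1)e_j]=E[b(Z_j)e_j]+O(\varepsilon).\tag{A.7}
$$

*Proof.* In the leading terms of (A.4), unit $j$ is independent of $\lambda^{(j)}$. It can therefore be replaced by a fresh copy. After this replacement, Lemma 2(ii) lets us replace $\lambda^{(j)}$ by $\lambda$ at cost $\mathcal O(\varepsilon)$. This proves (A.7).

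Apply the same argument to the identities $\sum_jw_jx^\top Z_j=0$ and $\sum_jw_jZ_j^\top M(\lambda-\mu)=0$. With $W=W(g,u)$, it gives
$$
|E[b(z)z]|=O(\varepsilon),\qquad E[Wz^\top M(\lambda-\mu)]=E[W^2z^\top M\Gamma z]+O(\varepsilon).\tag{A.8}
$$
Put $b_2(z)=E_z[W^2-\partial_uW]$. By (A.5), the second relation becomes
$$
E[z^\top M(V-\Gamma)z\;\partial_uW]=E[z^\top M\Gamma z\;b_2(z)]+O(\varepsilon).
$$
Take $M=\operatorname{sign}(V-\Gamma)$ and put $\Delta=\|V-\Gamma\|_{\rm tr}$. The quadratic form on the left has mean $\Delta$ and is $\mathcal O(\Delta)$. Also $\partial_uW=1+\mathcal O(\sqrt\kappa)$ and $z^\top M\Gamma z=\mathcal O(\kappa)$. Hence
$$
\Delta\le C(\kappa\|b_2\|_2+\varepsilon).\tag{A.9}
$$

Next apply (A.6) to $W$, $W^2$ and $\partial_uW$. We have $z^\top Vz-g=\mathcal O(\Delta)$ and $z^\top\mu=\mathcal O(|\mu|)$, with $|\mu|\le C\sqrt\kappa$. Moving the variance of the normal law to $g$, and then its mean to zero, gives
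$$
b=\beta_1(g)+z^\top\mu+\mathcal O(\sqrt\kappa|\mu|+\Delta+\varepsilon),\qquad b_2=\beta_2(g)+\mathcal O(|\mu|+\Delta+\varepsilon).
$$
The first relation in (A.8) now gives $|\mu|\le C(\|\beta_1(g)\|_2+\Delta+\varepsilon)$. Combining this with (A.9), and using that $\kappa$ is small, we find
$$
\|b\|_2\le C\{\|\beta_1(g)\|_2+\kappa\|\beta_2(g)\|_2+\varepsilon\}.
$$
Finally, $g\le C|z|^2/m\le C(\kappa+m^{-1/2})$ outside an event of probability $e^{-\sqrt m}$. By Lemma 1, both norms on the right are at most $C(e^{-c/\kappa}+e^{-c\sqrt m})$. This is at most $C\varepsilon$ when $\kappa\log m$ is small enough. ∎

Let $\hat w_i$ be the $D_\star$-calibration weights for the vectors $\hat Z_i$. On $\mathcal E$ they are unique and equal $\psi(\hat\lambda^\top\hat Z_i)$.

**Lemma 5.** *(i) Let $e_i$ be a function of unit $i$, with $\|e_i\|_q\le C$ and $\sum_iE[e_iZ_i]=0$. Then $\|m^{-1}\sum_i(w_i-1)e_i\|_2\le C\varepsilon$.*

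*(ii) $E[m^{-1}\sum_i(\hat w_i-w_i)^2]\le C\varepsilon^2$.*

*Proof.* (i) The mean is $O(\varepsilon)$ by Lemma 4. Removing unit $j$ changes $\sum_i(w_i-1)e_i$ by
$$
(w_j-1)e_j+v_j^\top\delta_j+\sum_{i\ne j}e_i\,\mathcal O(\varepsilon^2),\qquad v_j=\sum_{i\ne j}e_i\psi'(t_i^{(j)})Z_i .
$$
The vector $v_j$ is free of $j$, and
$$
|v_j|\le\Big|\sum_{i\ne j}e_iZ_i\Big|+C\sqrt m\Big\{\sum_{i\ne j}e_i^2(t_i^{(j)})^2\Big\}^{1/2}.
$$
Fix $2<q'<q$. The Marcinkiewicz–Zygmund and Hölder inequalities bound the $L^{q'}$ norm of the right side by $Cm\sqrt\kappa$. By Lemma 2, the change has $L^2$ norm at most $C\sqrt\kappa$. Now (A.2) bounds the standard deviation of the average by $C\sqrt{\kappa/m}=C\varepsilon$.

(ii) Put $\omega=m^{-1}\sum a_iw_i$ and $\gamma=\bar\xi^\top\lambda$. Part (i) with $e_i=a_i$ gives $\|\omega\|_2\le C\varepsilon$. By (A.4) and (A.7),
$$
E[\xi_j^\top\lambda]=-a_j\operatorname{tr}\Gamma+O(\varepsilon+\|b(Z_j)\|_2).
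$$
Since $\sum a_j=0$, we get $E\gamma=O(\varepsilon)$. Removing unit $j$ changes $\gamma$ by $\xi_j^\top\lambda/m+m^{-1}\sum_{i\ne j}\xi_i^\top\delta_j=\mathcal O(\sqrt\kappa/m)$. Hence $\|\gamma\|_2\le C\varepsilon$ by (A.2).

At $\lambda$, the centered estimating function equals
$$
\sum_i\{\psi(t_i-a_i\gamma)-w_i\}\hat Z_i-m\omega\bar\xi .
$$
Thus $|\hat\lambda-\lambda|\le C(|\gamma|+|\omega|)$ by (A.3). The claim follows from $\hat\lambda^\top\hat Z_i-t_i=\hat Z_i^\top(\hat\lambda-\lambda)-a_i\gamma$. ∎

### A.3 An analytic lower bound

For a nondecreasing function $\phi:\mathbb R\to[-\infty,\infty]$, define
$$
z_y=\frac{\phi(y)}{\sqrt g}+\sqrt g\,y,\qquad\mathcal B(g)=\int_1^\infty\bar\Phi(z_y)\,dy-\int_{-\infty}^1\Phi(z_y)\,dy .
$$
Let $W$ solve $\sqrt gN-gW\in\phi(W)$, with the jumps of $\phi$ filled in. Then $P(W>y)=\bar\Phi(z_y)$ for almost every $y$. Therefore
$$
EW-1=\mathcal B(g),\qquad E[NW]=\int\varphi(z_y)\,dy.\tag{A.10}
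$$

**Lemma 6.** *Suppose $\phi\le0$ on $(-\infty,-C_1)$ and $\phi\ge0$ on $(C_1,\infty)$, where $C_1\ge1$. Suppose also that $\phi(1-\eta)\ge-C_1$ for some $0<\eta\le1/2$. There are $c,C$, depending only on $C_1$, with the following property. If $g_0\le c/\log(1/\eta)$ and $|\mathcal B(g_0(1+l/J))|\le\varrho$ for $0\le l<J$, then*
$$
\varrho+\frac C{Jg_0}\ge\exp\Big\{-\frac{C\log^2(1/\eta)}{g_0}\Big\}.
$$

*Proof.* **Analytic continuation.** For complex $z$ with $\operatorname{Re}z\ge0$, the formula $\bar\Phi(z)=\int_0^\infty\varphi(z+x)\,dx$ gives $|\bar\Phi(z)|\le e^{-\operatorname{Re}(z^2)/2}$. So for every $z$, both $|\Phi(z)|$ and $|\bar\Phi(z)|$ are at most $1+e^{-\operatorname{Re}(z^2)/2}$.

Let $s=1/g$ have positive real part. Then
$$
\operatorname{Re}(z_y^2)=\phi(y)^2\operatorname{Re}s+2y\phi(y)+y^2\operatorname{Re}g .
$$
For $|y|\le C_1$, this is at least $-C_1^2/\operatorname{Re}s$. For $|y|>C_1$, it is at least $y^2\operatorname{Re}g$, and $\operatorname{sign}(y)z_y$ has nonnegative real part. Infinite values of $\phi$ give constant integrands. It follows that $f(s)=\mathcal B(1/s)/s$ is holomorphic for $\operatorname{Re}s>0$, and
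$$
|f(s)|\le Ce^{C/\sigma}\qquad(\operatorname{Re}s\ge\sigma,\ 0<\sigma\le1).\tag{A.11}
$$

Put $R=1/(2g_0)$. By Cauchy's estimate, $\mathcal B(1/s)$ is $C$-Lipschitz on $[R,2R]$. Hence $|f|\le\varrho':=\varrho+C/(Jg_0)$ on that segment. We may assume $\varrho'<1$.

**A point of large bias.** Take $g_1=C_2\log(1/\eta)$ with $C_2$ large. At $g=g_1$, we have $z_y\ge\sqrt{g_1}\,y/2$ for all $y\ge1-\eta$. Therefore
$$
\mathcal B(g_1)\le Ce^{-g_1/8}-\eta/2\le-\eta/4 .
$$

**Comparison.** Put $\sigma=1/(2g_1)$ and
$$
U(s)=\frac1R\int_R^{2R}\log\Big|\frac{s+t-2\sigma}{s-t}\Big|\,dt .
$$
On $\operatorname{Re}s\ge\sigma$, this function lies between $0$ and an absolute constant $C_3$. It vanishes on the boundary line and is harmonic off $[R,2R]$. Also $U(2\sigma)\ge\sigma/R=g_0/g_1$.

Apply the maximum principle to $\log|f|-C_3^{-1}U\log\varrho'$, which is subharmonic and bounded above on the slit half-plane. With (A.11), it gives
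$$
\log(g_1\eta/4)\le\log|f(1/g_1)|\le Cg_1-\frac{g_0}{C_3g_1}\log(1/\varrho').
$$
Hence $\log(1/\varrho')\le Cg_1^2/g_0$. ∎

## Appendix B: Proofs for the main theorems

### B.1 Proof of Theorem 1

Condition on all strata and assignments. With probability tending to one, every stratum has $n_{[k]}\ge n/(2LK)$ and a treated fraction bounded away from zero and one. We work on this event.

**Expansion in one stratum.** Write $m=n_{[k]}$ and $\pi=\pi_{n[k]}$. Center the proxy and whiten it on the range of its covariance. This does not change (2.2). If that range is trivial, all weights equal one and the expansion below is exact. Otherwise Section A.2 applies with $a_i=\sqrt{\pi(1-\pi)}\,\chi_i$, once the constant $c$ in the theorem is small enough. Its regularity events hold in all strata with probability tending to one, which gives existence and uniqueness of the weights.

Let $\tilde Y_i$ be $Y_i$ minus the population mean of its stratum and arm. With expectations taken within the stratum, put
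$$
\theta=(1-\pi)E[\xi Y(1)]+\pi E[\xi Y(0)],\qquad e_i=\chi_i(\tilde Y_i-\theta^\top\xi_i).
$$
Then $|\theta|\le C$, $Ee_i=0$, $\|e_i\|_q\le C$ and $\sum_iE[e_iZ_i]=0$. Moreover,
$$
r_i=e_i+\chi_i\theta^\top(\xi_i-\bar\xi)+\chi_i\Delta_{A_i},\tag{B.1}
$$
where $\Delta_a$ is $\theta^\top\bar\xi$ minus the average of $\tilde Y_i$ in arm $a$. Thus $\|\Delta_a\|_2\le Cm^{-1/2}$.

The constraint removes the middle term of (B.1) from $\sum\hat w_ir_i$. Also $\bar Y_{1[k]}-\bar Y_{0[k]}-\tau_{[k]}=-m^{-1}\sum\chi_i\Delta_{A_i}$. So the estimation error in this stratum is
$$
\frac1m\sum_i\hat w_ie_i+\frac1m\sum_i(\hat w_i-1)\chi_i\Delta_{A_i}=\frac1m\sum_ie_i+R_k .
$$
Lemmas 2(i) and 5 and the Cauchy–Schwarz inequality give $E|R_k|\le C\sqrt d/m$.

**Asymptotic normality.** Since $\sum_kp_{n[k]}\sqrt d/n_{[k]}=K\sqrt d/n=o(n^{-1/2})$,
$$
\sqrt n(\hat\tau_{\rm cal}-\tau)=\frac1{\sqrt n}\sum_ie_i+\frac1{\sqrt n}\sum_i(\tau_{[B_i]}-\tau)+o_P(1).
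$$
The vector $\theta$ attains the minimum in $\sigma_n^2$ when $\pi_{[k]}$ is replaced by $\pi_{n[k]}$. Hence the conditional variance of the first term differs from the second part of $\sigma_n^2$ by $o_P(1)$.

Pass to a subsequence along which both parts of $\sigma_n^2$ converge. Lyapunov's theorem applies conditionally to the first term. The second term is a normalized sum of bounded i.i.d. variables and is measurable with respect to the conditioning. The limiting characteristic functions therefore multiply, which proves the normal limit.

**Consistency of the variance estimator.** The first term of $\hat\sigma_n^2$ is consistent for the first part of $\sigma_n^2$, because
$$
\sum_kp_{n[k]}E(\bar Y_{1[k]}-\bar Y_{0[k]}-\tau_{[k]})^2\le CK/n .
$$
In a stratum, let $\Pi$ project onto the column space of the matrix with rows $\hat Z_i^\top$. By (B.1), the norm of the least-squares residual differs from $|e|$ by at most $|\Pi e|+(\sum\chi_i^2\Delta_{A_i}^2)^{1/2}$.

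On $\mathcal E$, we have $|\Pi e|^2\le Cm^{-1}|\sum e_i\hat Z_i|^2$, and this has expectation $O(d)$. After summing over strata and dividing by $n$, the squared error is $O_P(Kd/n)=o_P(1)$. The conditional law of large numbers for $n^{-1}\sum e_i^2$ completes the proof. ∎

### B.2 Proof of Theorem 2

Put $\kappa=d/n$, so that $1/\log n\le\kappa\to0$. Let $h\sim N(0,I_n)$, and let $\mathcal N$ be the kernel of a $d\times n$ standard Gaussian matrix. For a closed convex cone $\mathcal C$ with metric projection $\Pi_{\mathcal C}$, put $\delta(\mathcal C)=E|\Pi_{\mathcal C}h|^2$. We use two published results.

- *Kinematic formula* (Amelunxen et al., 2014, Theorem I). The probability that $\mathcal C\cap\mathcal N\ne\{0\}$ is at least $3/4$ if $\delta(\mathcal C)\ge d+5\sqrt n$. It is at most $1/4$ if $\delta(\mathcal C)\le d-5\sqrt n$.
- *Escape theorem* (Gordon, 1988). If a closed set $\mathcal T$ of unit vectors has $E\sup_{x\in\mathcal T}h^\top x\le\sqrt d-1-r$ with $r>0$, then $P(\mathcal T\cap\mathcal N\ne\emptyset)\le e^{-r^2/2}$.

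**Reduction to cell averages.** Let $a_i=2A_i-1$. The arms and the values of $S$ divide the units into $2J$ cells. Condition on $(A_i,S_i)_{i\le n}$, and assume that every cell has at least $n/(3J)$ units. This holds with probability tending to one, and all bounds below are uniform over such configurations. Write $\operatorname{av}$ for the average of the coordinates of a vector, and $\operatorname{av}_l$ for the average over cell $l$.

Decompose $w=y+\rho a$ with $a^\top y=0$, and put $Tw=(S_iy_i)_{i\le n}$. The constraint in (2.2) reads $\sum_iS_iy_i\,a_iG_i=0$. That is, $Tw\in\mathcal N$, where the Gaussian matrix has columns $a_iG_i$. Also,
$$
\hat\tau_{\rm cal}-\hat\tau_{\rm sdim}=\frac2n\sum_ia_iY_i\{\hat y_i-\operatorname{av}(\hat y)\}.
$$
Let $\mathcal F$ be the event that (2.2) has no solution or
$$
\max_l|\operatorname{av}_l(\hat y)-\operatorname{av}(\hat y)|>3Jn^{-\alpha}.
$$

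Choose the $2J$ values of $\zeta_{a,n}$ as independent random signs. When the last inequality holds, $|\hat\tau_{\rm cal}-\hat\tau_{\rm sdim}|\ge2n^{-\alpha}$ with probability at least $1/2$ over the signs. Meanwhile $\hat\tau_{\rm sdim}-\tau=O_P(n^{-1/2})$ uniformly in the signs. It therefore suffices to prove $P(\mathcal F)\ge1/4$ for large $n$, and then to fix the best choice of signs. Suppose instead that $P(\mathcal F)<1/4$.

**The cone of competitive weights.** Put $F(w)=\sum D(w_i)$. Let $b_*$ be the smallest $b$ for which the optimal value of (2.2) is at most $b$ with probability at least $1/2$. Then $0<b_*<\infty$. The set $\mathcal K=\{F\le b_*\}$ is compact and convex.

Fix $0<\epsilon<v\le1$. Testing with $w_i=v+\epsilon\operatorname{sign}(h_i)$ shows that the cone generated by $T[v-\epsilon,v+\epsilon]^n$ has $\delta\ge c\epsilon^2n$ for large $n$. By the kinematic formula, this box contains a point satisfying the constraint with probability at least $3/4$.

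The box $[1/2,1]^n$ gives $b_*\le nD(1/2)$. Hence
$$
\operatorname{av}(y)=\operatorname{av}(w)\ge1/2\qquad(w\in\mathcal K).\tag{B.2}
$$
This follows from Jensen's inequality if $D(1/2)<\infty$, and is immediate otherwise. In case (a), arbitrarily small boxes around $1$ give $b_*=o(n)$. So in that case
$$
\sup_{w\in\mathcal K}n^{-1}\sum_i|w_i-1|\to0.\tag{B.3}
$$

By (B.2), $0\notin T\mathcal K$, so $T\mathcal K$ generates a closed convex cone $\mathcal C$. It meets $\mathcal N$ nontrivially with probability at least $1/2$. For $b<b_*$, the cone generated by $T\{F\le b\}$ does so with probability less than $1/2$. These smaller cones increase to a dense subset of $\mathcal C$. The kinematic formula gives
$$
|\delta(\mathcal C)-d|\le5\sqrt n .
$$

**Locating the optimizer.** Put $\mathsf q=\Pi_{\mathcal C}h$, which is a 1-Lipschitz function of $h$. For every unit vector $x\in\mathcal C$,
$$
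h^\top x\le\mathsf q^\top x=\frac{|\mathsf q|^2+d-|\mathsf q-\sqrt d\,x|^2}{2\sqrt d}.
$$
Fix a unit vector $e$. Let $\mathcal T$ consist of the unit vectors $x\in\mathcal C$ with $|e^\top(\sqrt d\,x-E\mathsf q)|\ge n^{1/3}$. Since $\operatorname{Var}(e^\top\mathsf q)\le1$,
$$
E\sup_{x\in\mathcal T}h^\top x\le\sqrt d+\frac{5\sqrt n+1-n^{2/3}/2}{2\sqrt d}\le\sqrt d-n^{1/6}/5
$$
for large $n$. By the escape theorem, $\mathcal N$ misses $\mathcal T$ except with probability $e^{-cn^{1/3}}$.

Apply this to the $2J$ normalized cell indicators. Since $P(\mathcal F)<1/4$, some realization of $\mathcal N$ misses all these sets, lies outside $\mathcal F$, and has $\hat w\in\mathcal K$. For this realization, put
$$
\theta=\frac{\sqrt d\operatorname{av}(\hat y)}{|T\hat w|}\in(0,\sqrt\kappa],\qquad g_0=\theta^2,\qquad g_l=\theta^2S_l^2,
$$
where $S_l$ is the value of $S$ in cell $l$. By (B.2), $|T\hat w|\ge\sqrt n/2$. Taking $x=T\hat w/|T\hat w|$ gives
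$$
\operatorname{av}_l(E\mathsf q)=\sqrt{g_l}+O(Jn^{-\alpha}+\sqrt J\,n^{-1/6})=\sqrt{g_l}+O(n^{-\alpha/4}).
$$

Now fix a realization of $h$ with the following properties:

- $|\mathsf q|^2=(1+o(1))d$;
- $\operatorname{av}_l(\mathsf q)=\sqrt{g_l}+O(n^{-\alpha/4})$ in every cell;
- in every cell, the empirical law of $h$ is within $n^{-1/6}$ of $N(0,1)$ in quadratic Wasserstein distance.

Gaussian concentration gives the first two with probability tending to one. The third follows from Markov's inequality and a union bound, because the expected squared distance for $m$ observations is $O(m^{-1/2})$ (Fournier and Guillin, 2015).

**A scalar representation.** Write $\mathsf q=\gamma Tw$ with $\gamma>0$ and $w=y+\rho a\in\mathcal K$. The vector $h-\mathsf q$ is polar to $\mathcal C$ and orthogonal to $\mathsf q$. Hence $w$ maximizes $(h-\mathsf q)^\top Tw$ over $\mathcal K$. Since $F(1,\dots,1)=0<b_*$, there are multipliers $\nu\ge0$ and $\nu_0\in\mathbb R$ such that
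$$
S_i(h_i-\mathsf q_i)-a_i\nu_0\in\partial(\nu D)(w_i).
$$
If $\nu=0$, read $\nu D$ as the convex indicator of the closed domain of $D$.

Put $g_i=\theta^2S_i^2$ and $W_i=\mathsf q_i/\sqrt{g_i}=\gamma y_i/\theta$. Multiplying by $\theta$ gives
$$
\sqrt{g_i}\,h_i-g_iW_i\in\phi_{a_i}(W_i),\qquad\phi_\pm(x)=\theta\{\partial(\nu D)(\theta x/\gamma\pm\rho)\pm\nu_0\}.\tag{B.4}
$$
Both $\phi_+$ and $\phi_-$ are monotone. Thus $\mathsf q_i=Q_l(h_i)$ in cell $l$, where $Q_l$ is nondecreasing and 1-Lipschitz.

Let $p_l$ be the cell proportions and $k_l=E[NQ_l(N)]=EQ_l'(N)$. The Wasserstein bound and the identity $h^\top\mathsf q=|\mathsf q|^2$ give
$$
EQ_l(N)=\sqrt{g_l}+O(n^{-\alpha/4}),\qquad\sum_lp_lEQ_l(N)^2\sim\kappa,\qquad\sum_lp_lk_l\sim\kappa.\tag{B.5}
$$

**The leverage has order $\kappa$.** We first show that $k_l\le1/4$ for every $l$. Otherwise $Q_l$ increases by at least $1/2$ on $[-2,2]$, where $|Q_l|\le4$. Let $l'$ be another cell in the same arm, and put $r=S_{l'}/S_l\in[2^{-1/2},2^{1/2}]$. By (B.4), the map
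$$
(x,Q)\mapsto\big(rQ+(x-Q)/r,\ rQ\big)
$$
sends the graph of $Q_l$ to the graph of $Q_{l'}$. So $Q_{l'}$ increases by at least $1/3$ on $[-15,15]$. Then $k_{l'}\ge c$ throughout the arm, which contradicts (B.5).

The Hermite expansion and $0\le Q_l'\le1$ now give
$$
\operatorname{Var}Q_l(N)\le k_l^2+\tfrac12EQ_l'(N)^2\le\tfrac34k_l .
$$
By (B.5), $\sum p_l\{EQ_l(N)\}^2\ge(1/4-o(1))\kappa$. Hence $\kappa/9\le g_0\le\kappa$ for large $n$.

**Verifying the conditions of Lemma 6.** Choose a cell with $k_l\ge\kappa/2$. Let $\phi$ be a selection of the function $\phi_\pm$ of its arm, extended by $\pm\infty$ outside its domain. Write $g=g_l$ and $W=Q_l(N)/\sqrt g$. Then
$$
E[NW]\ge c\sqrt g.\tag{B.6}
$$
By (B.5) and (A.10), $|\mathcal B|\le\varrho=O(n^{-\alpha/4}/\sqrt\kappa)$ at every point $g_0(1+j/J)$, $0\le j<J$.

Since $n^{-1}\sum W_i^2\le10$, the arm contains a unit with $h_i\ge1$ and $|W_i|<C_1$, for an absolute constant $C_1$. It also contains one with $h_i\le-1$ and $|W_i|<C_1$. By (B.4), $\phi\ge0$ on $(C_1,\infty)$ and $\phi\le0$ on $(-\infty,-C_1)$. It remains to find $\eta$.

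*Case (b).* Take $\eta=g_0^2$, and suppose that $\phi(1-\eta)<-1$. Then
$$
E(1-W)_+=\int_{-\infty}^1\Phi(z_y)\,dy\le\eta+e^{-c/g}.
$$
Together with $|EW-1|\le\varrho$, this gives $E|W-1|\le3\eta$. Also $|W-1|\le C(1+|N|)/\sqrt g$, by the Lipschitz property of $Q_l$. The Cauchy–Schwarz inequality yields
$$
E[N(W-1)]\le C\eta^{1/2}g^{-1/4}=O(g^{3/4}),
$$
which contradicts (B.6). Hence $\phi(1-\eta)\ge-1$.

*Case (a).* By (B.3), $\rho\to0$ and $\operatorname{av}(y)\to1$. Also $n^{-1}\sum W_i\to1$, so $\gamma/\theta\to1$. Put $\nu'=\theta\nu$. There is then a fixed $\eta\in(0,1/2]$, depending only on $D$, such that
$$
c\nu'\le\phi'\le C\nu'\quad\text{on }[1-\eta,1+\eta].
$$
Again by (B.3), the arm contains a unit with $|h_i|\le1$ and $W_i=1+o(1)$. At this point, $\phi(W_i)=O(\sqrt\kappa)$.

Suppose $\nu'\ge1$. Then $z_{1-\eta}\le-c/\sqrt g$ and $z_{1+\eta}\ge c/\sqrt g$. The function $y\mapsto z_y$ has slope at least $c\nu'/\sqrt g$ inside the interval and at least $\sqrt g$ outside it. By (A.10),
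$$
E[NW]\le C\sqrt g/\nu'+Cg^{-1/2}e^{-c/g}.
$$
Comparison with (B.6) gives $\nu'\le C$. So in all cases $\nu'$ is bounded, and $\phi(1-\eta)\ge-C$, with $C$ depending only on $D$.

**Conclusion.** In both cases Lemma 6 applies, after enlarging $C_1$ if necessary. For large $n$, we have $\varrho+C/(Jg_0)\le n^{-\alpha/20}$. The lemma therefore gives
$$
\alpha\kappa\log n\le C\log^2(1/\eta).
$$
The right side is a constant in case (a), and it is at most $C(\log\log n)^2$ in case (b). This contradicts the assumed lower bound on $d$ once the constant in the theorem is large enough. Thus $P(\mathcal F)\ge1/4$, and the theorem follows. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 224–294.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* 78, 673–700.

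Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *J. Econometrics* 185, 283–304.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* 117, 55–93.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 14557–14562.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 707–738.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 84–106.

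Gu, Y., Liu, L. and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 983–1079.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiments. arXiv:2608.19423.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.* 53, 1535–1558.

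Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tan, Z. (2014). Second-order asymptotic theory for calibration estimators in sampling and missing-data problems. *J. Multivariate Anal.* 131, 240–253.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*, 1683–1709.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
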